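\documentclass[11pt]{amsart}

\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}
\usepackage{algorithm}
\usepackage{algorithmic}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}

\theoremstyle{definition}
\newtheorem*{notation}{Notation}
\newtheorem{assump}{Assumption}

\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\DD}{\mathcal D_h}
\newcommand{\MM}{\mathsf M}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{Mirror Descent with Time Sampling for Deterministic Optimal Control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We improve the convergence rates of mirror descent for convex optimal control on a finite horizon. For a method with one forward-backward sweep per iteration, Feng and Lu proved the rates $\lambda/n$ and $(1-\tau/\lambda)^n$, where $\tau$ is the regularization parameter and $\lambda$ must be at least a smoothness constant $L$. Under weaker hypotheses we obtain, in expectation, the rates $\lambda/n^2$ and $(1-\sqrt{\tau/\lambda})^n$ for every positive $\lambda\ge4\tau$, with no condition involving $L$. The new ingredient is a correction, made between sweeps, that evaluates the Hamiltonian at one random time and solves no differential equation. On a grid of $K$ steps the unregularized error is $O(1/(Kn^2))$, and an iteration uses as many evaluations as $O(\log K)$ sweeps. At high accuracy this saves a factor $\sqrt K/\log K$ over Nesterov's method. Worst-case examples show that the bounds are optimal up to logarithms among those independent of the dimension, and that no deterministic method attains them.
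\end{abstract}

\maketitle

\section{Introduction}

Many numerical methods for optimal control are built on the forward-backward structure of Pontryagin's maximum principle. They integrate the state forward, integrate the adjoint backward, and then use the Hamiltonian to revise the control at every time. We call such a pass a \emph{sweep}. The method of successive approximations \cite{CL} is the classical instance.

Feng and Lu \cite{FL} analyzed the version in which the revision is a mirror step, for costs
\[
J^\tau(u)=\int_0^T\bigl(f_t(x_t,u_t)+\tau h(u_t)\bigr)\dd t+g(x_T).
\]
Their main result \cite[Theorem 5]{FL} concerns convex problems. If the inverse step size $\lambda$ is at least a smoothness constant $L$, it bounds the error after $n$ sweeps by
\begin{equation}\label{eq:FL}
\frac{\lambda D}{n}\quad(\tau=0),\qquad\qquad
\lambda\Bigl(1-\frac\tau\lambda\Bigr)^{n-1}D\quad(\tau>0),
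\end{equation}
where $D$ is the Bregman divergence between the comparison control and the initial guess. Momentum improves the dependence on $n$ and $\tau$ in a well-known way, but it keeps the restriction $\lambda\ge L$.

This paper removes the restriction. We construct a randomized mirror descent whose expected error is at most
\begin{equation}\label{eq:ours}
\frac{4\lambda D}{n(n+1)}\quad(\tau=0),\qquad\qquad
\lambda\Bigl(1-\sqrt{\frac\tau\lambda}\Bigr)^{n-1}D\quad(\tau>0)
\end{equation}
for \emph{every} positive $\lambda\ge4\tau$ (Theorem~\ref{thm:rates}). With $\kappa=\lceil L/\lambda\rceil$, an iteration consists of $O(\log2\kappa)$ sweeps and $O(\kappa\log2\kappa)$ \emph{sampled steps}. A sampled step makes one \emph{local evaluation}: it maximizes a regularized Hamiltonian at a single time. When $f$ is affine in the control, as in all the examples of \cite{FL}, this is one explicit mirror step in $\R^m$. For general $f$ it can be done with $O(m^2\log2\kappa)$ gradient evaluations.

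On a grid of $K$ time steps a sweep costs about $K$ local evaluations, so one can afford $\lambda$ as small as $L/K$. For fixed $L$ and $D$, the numbers of local evaluations that guarantee accuracy $\varepsilon$ have the following orders.
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{l|c|c}
 & $\tau=0$ & $0<\tau\le1$\\ \hline
Mirror descent \cite{FL} & $K/\varepsilon$ & $(K/\tau)\log(1/\varepsilon)$\\
Accelerated methods \cite{Nes,Tseng,RJM} & $K/\sqrt\varepsilon$ & $(K/\sqrt\tau)\log(1/\varepsilon)$\\
This paper & $(K+\sqrt{K/\varepsilon})\log K$ & $(K+\sqrt{K/\tau})\log K\log(1/\varepsilon)$
\end{tabular}
\end{center}
After a one-time setup, the arithmetic attached to each evaluation is that of one time step of a sweep with dense coefficients, plus one search in a binary tree. In high dimension and up to logarithms, the second row is optimal for deterministic methods and the third for all methods. For the continuous problem with data Lipschitz in time, where $K\asymp1/\varepsilon$, the three entries for $\tau=0$ become $\varepsilon^{-2}$, $\varepsilon^{-3/2}$ and $\varepsilon^{-1}\log(1/\varepsilon)$, and order $\varepsilon^{-1}$ is necessary.

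The proof writes the maximum principle as a fixed-point equation with two parts: a skew-adjoint integral operator, and a cocoercive map that acts separately at each time. Applying the integral operator to the residual gives a direction that reduces the distance to the solution. One random time gives an unbiased estimate of this direction, and the effect of that estimate on the state and adjoint is known in closed form.

Section~\ref{sec:formulation} fixes the hypotheses, and Section~\ref{sec:variation} puts the first variation in integral form. The algorithm and its cost are described in Section~\ref{sec:algorithm}. Sections~\ref{sec:coco} and~\ref{sec:energy} analyze the sampled steps, and Section~\ref{sec:rates} derives the rates. Section~\ref{sec:examples} contains three worst-case examples.

\subsection*{Related work}

Rates of the form \eqref{eq:FL} were proved for stochastic problems with measure-valued controls in \cite{KSSZ}; see \cite{FH} for mean-field problems and \cite{RSZ} for a proximal policy gradient method. Nesterov's acceleration \cite{Nes,Tseng} is standard in linear-quadratic predictive control \cite{RJM}, and for $\lambda\ge L$ rates of the form \eqref{eq:ours} are not new. Our outer iteration also comes from the literature. It is the contracting proximal method of Doikov and Nesterov \cite{DN}, with a relative error criterion and an extragradient step in the manner of Monteiro and Svaiter \cite{MS}. The choice $\lambda=L/K$ follows \cite{LMH}.

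The count $K+\sqrt{K/\tau}$ is familiar from finite sums \cite{LMH,AZ}. When the running cost splits into a state part and a control part, those methods can sample the state part. Each of their steps still updates the control at all $K$ nodes, so their bounds on the total work do not improve the second row of the table. Stages of a predictive control problem are sampled in \cite{FPJK,XL}. We borrow several devices from randomized optimization: restarting from a random iterate \cite{JZ}, sampling a residual that vanishes at the solution \cite{SV,SS}, and sampling rows and columns of a bilinear coupling \cite{BB}, with the iterates stored implicitly \cite{CJST}. To our knowledge, the sampled step \eqref{eq:sampled} and the resulting rates for optimal control are new.

A different line of work trades conditioning for dimension. For fixed state and control dimensions $d$ and $m$, the interior point method of Dong, Lee and Ye \cite[Theorem 1.3]{DLY} solves convex programs with the chain structure of our grid problem in time nearly linear in $K$ and logarithmic in $1/\varepsilon$. The cutting-plane method of \cite{DJLPY} needs about $K(d+m)\log(1/\varepsilon)$ gradients, with a running time polynomial in $K$. For the interior point approach, \cite[Table 1]{DJLPY} lists the power $3.5$ of the block dimension. These bounds are better than ours in low dimension when $K$ is much smaller than both $1/\tau$ and $1/\varepsilon$. Our number of local evaluations, like that of \cite{FL}, does not depend on the dimension, and our main theorem needs no grid.

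The first two lower bounds in Section~\ref{sec:examples} are the finite-sum bounds of Woodworth and Srebro \cite{WS}, transferred to control. We include proofs because our queries are not confined to a ball.

\begin{notation}
We write $|\cdot|$ for the Euclidean and spectral norms, and $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2$ in time. Arithmetic is counted in operations on real numbers. A function of time produced by a sweep is stored and can be read at any given time.
\end{notation}

\section{Problem Formulation}\label{sec:formulation}

The state $x_t\in\R^d$ solves $\dot x_t=b_t(x_t,u_t)$ on $[0,T]$ from a given $x_0$. Controls range over the set $\mathcal U$ of bounded Borel maps into $U\subset\R^m$, and we minimize $J^\tau$ for a given $\tau\ge0$. The Hamiltonian and the Bregman divergence are
\[
\mathcal H^\tau_t(x,p,u)=p\cdot b_t(x,u)-f_t(x,u)-\tau h(u),\qquad
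D_h(v\mid u)=h(v)-h(u)-\nabla h(u)\cdot(v-u).
\]
If $U$ has empty interior, derivatives in $u$ are taken along its affine hull.

\begin{assump}\label{asp}
There are constants $M,\sigma_h>0$ for which the following hold.
\begin{enumerate}
\item The set $U$ is nonempty, closed and convex.
\item $b_t(x,u)=A_tx+B_tu+c_t$, with continuous coefficients and $|A_t|,|B_t|\le M$.
\item The functions $f_t:\R^d\times U\to\R$ and $g:\R^d\to\R$ are convex with $M$-Lipschitz gradients, and $f$ and its gradient are continuous in $(t,x,u)$.
\item $h$ is continuously differentiable on $U$, and $D_h(v\mid u)\ge\frac{\sigma_h}2|v-u|^2$.
\end{enumerate}
\end{assump}

\begin{remark}
Every problem covered by \cite[Theorem 5]{FL} satisfies Assumption~\ref{asp}. That theorem requires $\mathcal H^0_t(\cdot,p,\cdot)$ to be concave for all $p\in\R^d$. Taking $p=0$ shows that $f_t$ is convex. Replacing $p$ by $\pm rp$, dividing by $r$ and letting $r\to\infty$ shows that $p\cdot b_t$ is both concave and convex, so $b_t$ is affine. The derivative bounds of \cite{FL} give the rest after enlarging $M$; continuity of $\nabla f$ in $t$ follows from that of $f$ and the uniform Lipschitz bound on $\nabla f_t$. We do not need their global Lipschitz bounds on $f$ and $g$, their bounds on $b_t(0,u)$ and $f_t(0,u)$, or the existence of a minimizer. In particular, quadratic costs are allowed.
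\end{remark}

We treat the Euler discretization at the same time. For an integer $K\ge2MT$, put $\Delta=T/K$, $t_i=i\Delta$, and
\[
x_{t_{i+1}}=x_{t_i}+\Delta\, b_{t_i}(x_{t_i},u_{t_i}),\qquad
J_K^\tau(u)=\Delta\sum_{i<K}\bigl(f_{t_i}(x_{t_i},u_{t_i})+\tau h(u_{t_i})\bigr)+g(x_T).
\]
Let $\nu$ be Lebesgue measure on $[0,T]$ in continuous time, and $\nu=\Delta\sum_{i<K}\delta_{t_i}$ on the grid. Except where the two settings are compared, $J^\tau$ denotes the cost in either one. We set $\DD(v\mid u)=\int D_h(v_t\mid u_t)\dd\nu$. Assumption~\ref{asp} is in force throughout.

\section{First Variation in Integral Form}\label{sec:variation}

We begin by removing the drift. Let $\bar x$ be the state obtained by dropping the term $B_tu_t$, and let $\Phi_0=I$. Define
\begin{align*}
\dot\Phi_t&=A_t\Phi_t, & C_t&=\Phi_t^{-1}B_t &&\text{in continuous time},\\
\Phi_{t_{i+1}}&=(I+\Delta A_{t_i})\Phi_{t_i}, & C_{t_i}&=\Phi_{t_{i+1}}^{-1}B_{t_i} &&\text{on the grid}.
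\end{align*}
In both cases $|\Phi_t|\le e^{MT}$ and $|C_t|\le Me^{2MT}$.

The terminal cost is attached to an extra index $\infty$, later than all times. Put $\bar\nu=\nu+\delta_\infty$, which has mass $\bar T=T+1$, and take $L^2$ norms with respect to $\bar\nu$. By convention, $C$ and all control variables vanish at $\infty$. The operators
\[
(Vw)_t=\int_{s<t}C_sw_s\dd\nu(s),\qquad (V^*q)_t=C_t^\top\int_{s>t}q_s\dd\bar\nu(s)
\]
are adjoint to each other, and the state of a control $u$ is $x_t=\bar x_t+\Phi_t(Vu)_t$. Hence
\[
J^0(u)=\int\varphi_t\bigl((Vu)_t,u_t\bigr)\dd\bar\nu,\qquad
\varphi_t(y,u):=f_t(\bar x_t+\Phi_ty,u),\quad \varphi_\infty(y,u):=g(\bar x_T+\Phi_Ty).
\]
Our constants are
\begin{equation}\label{eq:L}
M_0=M\sup_t|\Phi_t|^2,\qquad \Lambda=\bar T\sup_t|C_t|,\qquad L=\frac{M_0(1+\Lambda^2)}{\sigma_h}.
\end{equation}
The number $L$ takes the place of the smoothness constant of \cite{FL}. It is bounded in terms of $M$, $T$ and $\sigma_h$ alone.

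\begin{lemma}[First variation]\label{lem:variation}
Let $G(u)=\nabla_u\varphi(Vu,u)+V^*\nabla_y\varphi(Vu,u)$. For $u,v\in L^2(\nu;U)$,
\[
\|G(v)-G(u)\|\le\sigma_hL\|v-u\|,\qquad
0\le J^0(v)-J^0(u)-\langle G(u),v-u\rangle\le\frac{\sigma_hL}2\|v-u\|^2.
\]
\end{lemma}

\begin{proof}
Each $\varphi_t$ is convex with an $M_0$-Lipschitz gradient. The Cauchy--Schwarz inequality gives $\|Vw\|\le\Lambda\|w\|$, so the linear map $w\mapsto(Vw,w)$ has squared norm at most $1+\Lambda^2$. Compose the pointwise inequalities for $\varphi_t$ with this map.
\end{proof}

In continuous time, $p_t=-\Phi_t^{-\top}\int_{s>t}\nabla_y\varphi_s\dd\bar\nu$ solves $\dot p_t=-\nabla_x\mathcal H^0_t$ with $p_T=-\nabla g(x_T)$, and $G(u)_t=-\nabla_u\mathcal H_t^0(x_t,p_t,u_t)$. Thus applying $V$ and $V^*$ amounts to solving the state and adjoint equations.

\section{Mirror Descent with Time Sampling}\label{sec:algorithm}

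\subsection{The mirror step and the local map}

Fix $\lambda>0$ with $\lambda\ge4\tau$, and let $\kappa=\lceil L/\lambda\rceil$. The method carries two controls $u^n$ and $v^n$, and uses the weights
\begin{equation}\label{eq:schedule}
(\theta_n,\gamma_n)=
\begin{cases}
\bigl(\frac2{n+2},\ \frac{2\lambda}{n+1}\bigr), & \tau=0,\\[2pt]
(1,\ \lambda), & \tau>0,\ n=0,\\[2pt]
\bigl(\sqrt{\tau/\lambda},\ \sqrt{\tau\lambda}-\tau\bigr), & \tau>0,\ n\ge1.
\end{cases}
\end{equation}
We describe iteration $n$, writing $\theta,\gamma$ for $\theta_n,\gamma_n$. Put $a=\sigma_h(\tau+\gamma)$ and $\beta=\theta M_0$. In all three cases $\gamma\ge\tau$ and $\tau+\gamma\ge\theta\lambda$, so
\begin{equation}\label{eq:param}
\sigma_h\gamma\ge\frac a2,\qquad \beta(1+\Lambda^2)=\theta\sigma_hL\le\kappa a.
\end{equation}

Write $u[v]=(1-\theta)u^n+\theta v$ and $R_t(w)=\tau h(w)+\gamma D_h(w\mid v^n_t)$. The function $R_t$ differs from $(\tau+\gamma)h$ by an affine function, so it is $a$-strongly convex. The \emph{mirror step} is
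\begin{equation}\label{eq:mirror}
\MM(v)_t=\argmin_{w\in U}\bigl\{G(u[v])_t\cdot w+R_t(w)\bigr\}.
\end{equation}
For $\theta=1$, the control $\MM(v^n)$ is the update of \cite{FL} with inverse step size $\tau+\gamma$. When $\lambda\ll L$ that update can be unstable, so we first predict a fixed point of $\MM$.

The prediction uses the convex function
\[
\psi_t(y,w)=\theta^{-1}\varphi_t\bigl((1-\theta)(Vu^n)_t+\theta y,\ (1-\theta)u^n_t+\theta w\bigr),
\]
whose gradient is $\beta$-Lipschitz. For $y\in\R^d$ and $\zeta\in\R^m$, define the \emph{local map} $F_t$ by
\begin{equation}\label{eq:local}
Z_t(y,\zeta)=\argmin_{w\in U}\bigl\{\psi_t(y,w)+\zeta\cdot w+R_t(w)\bigr\},\qquad
F_t(y,\zeta)=\bigl(Z_t,\nabla_y\psi_t(y,Z_t)\bigr),
\end{equation}
with $Z_\infty=0$. For $\theta=1$ and $\zeta=-B_t^\top p$, the point $Z_t$ maximizes $\mathcal H^\tau_t(\bar x_t+\Phi_ty,p,\cdot)-\gamma D_h(\cdot\mid v_t^n)$.

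Exact minimization is not required. A \emph{local evaluation} returns $\widetilde F_t(y,\zeta)=(z,\nabla_y\psi_t(y,z))$, where $z\in U$ is a Borel function of the inputs such that
\begin{equation}\label{eq:tolerance}
|z-Z_t|\le\rho\,|Z_t-v^n_t|,\qquad \rho=\frac1{300\kappa^3},
\end{equation}
and $z=0$ at $t=\infty$. If $f$ is affine in $u$, then \eqref{eq:local} is a problem of the same explicit form as \eqref{eq:mirror}. The general case is covered by the next lemma, which is proved in Appendix~\ref{sec:app}.

\begin{lemma}[Local evaluation from gradients]\label{lem:explicit}
A point satisfying \eqref{eq:tolerance} can be found in $O(m^2\log2\kappa)$ steps. Each step uses one gradient of $f_t$, one projection onto $U$, one Euclidean proximal step for a multiple of $h$ on $U$, and $O(m^2)$ arithmetic operations.
\end{lemma}

\subsection{The algorithm}

The predictor works with a pair $\omega=(w,q)$ of functions of time. Here $w_t\in\R^m$ is a trial control, which may leave $U$, and $q_t\in\R^d$ is a trial source term for the adjoint. We write
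\[
F[\omega]_t=F_t\bigl((Vw)_t,(V^*q)_t\bigr),
\]
and define $\widetilde F[\omega]$ in the same way. The remaining parameters, which we have not tried to optimize, are
\[
\alpha=\frac1{32\kappa},\qquad N=256\kappa,\qquad \ell=\lceil\log_2(72\kappa^5)\rceil.
\]
All random draws below are independent.

\begin{algorithm}[H]
\caption{Mirror Descent with Time Sampling}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $\lambda>0$ with $\lambda\ge4\tau$, and $u^0=v^0\in\mathcal U$.
\FOR{$n=0,1,2,\dots$}
\STATE \textbf{Step 1 (Prediction):} Set $\omega=(w,q)=\bigl(v^n,\nabla_y\psi(Vv^n,v^n)\bigr)$.
\FOR{each of $\ell$ epochs}
\STATE Draw $k$ uniformly from $\{0,\dots,N-1\}$.
\FOR{each of $k$ sampled steps}
\STATE Draw $s$ from $\bar\nu/\bar T$, compute $(r,r')=\widetilde F[\omega]_s-\omega_s$, and set
\begin{equation}\label{eq:sampled}
w_t\leftarrow w_t-\frac{\alpha\bar T}{a}\,\mathbf 1_{\{t<s\}}C_t^\top r',\qquad
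q_t\leftarrow q_t+\alpha\bar T\beta\,\mathbf 1_{\{t>s\}}C_sr .
\end{equation}
\ENDFOR
\STATE Replace $\omega$ by $\widetilde F[\omega]$.
\ENDFOR
\STATE Let $\hat v$ be the first component of $\omega$.
\STATE \textbf{Step 2 (Mirror steps):} Set $\tilde v=\MM(\hat v)$, $u^{n+1}=u[\tilde v]$ and $v^{n+1}=\MM(\tilde v)$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{lemma}[Admissibility]\label{lem:adm}
The algorithm is well defined, and $u^n,v^n\in\mathcal U$. The functions formed in any given iteration are bounded by a deterministic constant. In continuous time, if $u^0$ is continuous and the local evaluations are exact, then $u^n$ and $v^n$ are continuous.
\end{lemma}

\begin{proof}
Each objective $E$ in \eqref{eq:mirror} or \eqref{eq:local} is $a$-strongly convex on the closed convex set $U$. It has a unique minimizer $z$, characterized by $\nabla E(z)\cdot(w-z)\ge0$ for all $w\in U$. This gives $a|z-w|\le|\nabla E(w)|$ for $w\in U$. If $z'$ minimizes a second such objective $E'$, adding the two variational inequalities gives
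\begin{equation}\label{eq:stability}
a|z-z'|\le|\nabla E(z')-\nabla E'(z')|.
\end{equation}
So the minimizers are bounded for bounded data and depend continuously on the data. The operators $V$ and $V^*$ preserve boundedness, and in continuous time they produce functions continuous on $[0,T]$. An iteration applies a bounded number of these operations and of updates \eqref{eq:sampled}, so the claims follow by induction.
\end{proof}

\subsection{The cost of a sampled step}

Although \eqref{eq:sampled} changes $\omega$ on whole intervals, it need not be carried out at each time. Define
\[
W_t=\int_{s<t}C_sC_s^\top\dd\nu(s),\qquad \mu_t=\bar\nu(\{s:s>t\}).
\]
The functions $\bar x,\Phi,C,W$ depend only on the dynamics and are computed once. On the grid this takes $O(Kd^2(d+m))$ operations.

\begin{lemma}[Implicit updates]\label{lem:cost}
Suppose that an epoch starts from $(w^0,q^0)$, and that $Vw^0$ and $V^*q^0$ have been computed. Then each sampled step of the epoch needs one local evaluation and $O(d(d+m)+d\log N)$ arithmetic operations.
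\end{lemma}

\begin{proof}
Let $s_j$ be the times drawn so far, with residuals $(r_j,r_j')$. Put $\xi_j=-\alpha\bar Tr_j'/a$ and $\chi_j=\alpha\bar T\beta C_{s_j}r_j$. Summing \eqref{eq:sampled} and integrating, we find
\begin{align*}
w_t&=w^0_t+C_t^\top\sum_{s_j>t}\xi_j, &
(Vw)_t&=(Vw^0)_t+\sum_{s_j\le t}W_{s_j}\xi_j+W_t\sum_{s_j>t}\xi_j,\\
q_t&=q^0_t+\sum_{s_j<t}\chi_j, &
(V^*q)_t&=(V^*q^0)_t+C_t^\top\Bigl(\mu_t\sum_{s_j<t}\chi_j+\sum_{s_j\ge t}\mu_{s_j}\chi_j\Bigr).
\end{align*}
Keep the vectors $\xi_j$, $W_{s_j}\xi_j$, $\chi_j$ and $\mu_{s_j}\chi_j$ in a balanced search tree with keys $s_j$, and let each node store the four sums over its subtree. An insertion, or a sum over the keys on one side of $t$, then costs $O(d\log N)$. The rest is a bounded number of matrix-vector products.
\end{proof}

From now on, a \emph{sweep} means a bounded number of applications of $V$ and $V^*$ together with one local evaluation at every time. A gradient followed by a pointwise mirror step is counted as a local evaluation. The initialization, each epoch and each mirror step take one sweep, so an iteration uses $\ell+3$ sweeps and at most $\ell N$ sampled steps.

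\section{Cocoercivity}\label{sec:coco}

In this section and the next, $u^n$ and $v^n$ are fixed, and expectations are conditional on them. We first identify the target of the prediction.

\begin{lemma}[The implicit step]\label{lem:fixed}
The map $\MM$ is $\kappa$-Lipschitz on $L^2(\nu;U)$ and has a fixed point $v^+$. The pair $\omega^+=(v^+,q^+)$, with $q^+=\nabla_y\psi(Vv^+,v^+)$, satisfies $F[\omega^+]=\omega^+$.
\end{lemma}

\begin{proof}
By \eqref{eq:stability}, Lemma~\ref{lem:variation} and \eqref{eq:param},
\[
\|\MM(v)-\MM(v')\|\le a^{-1}\theta\sigma_hL\|v-v'\|\le\kappa\|v-v'\|.
\]
The functional $\theta^{-1}J^0(u[v])+\int R_t(v_t)\dd\nu$ is proper, strongly convex and, by Fatou's lemma, lower semicontinuous on $L^2(\nu;U)$. Let $v^+$ be its minimizer. Compare $v^+$ with $v^++s(v-v^+)$, use the convexity of $R_t$, and let $s\downarrow0$. This shows that $v^+$ also minimizes $\langle G(u[v^+]),v\rangle+\int R_t(v_t)\dd\nu$, whose unique minimizer is $\MM(v^+)$.

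Finally, $G(u[v^+])=\nabla_w\psi(Vv^+,v^+)+V^*q^+$. The variational inequality expressing $v^+_t=\MM(v^+)_t$ is therefore the one expressing $v^+_t=Z_t((Vv^+)_t,(V^*q^+)_t)$.
\end{proof}

We measure pairs by $|(w,q)|_*^2=a|w|^2+\beta^{-1}|q|^2$, and write $\|\cdot\|_*$ and $\langle\cdot,\cdot\rangle_*$ for the corresponding $L^2$ norm and inner product.

\begin{lemma}[Cocoercivity of the local map]\label{lem:coco}
If $(z,k)=F_t(y,\zeta)$ and $(z',k')=F_t(y',\zeta')$, then
\[
(k-k')\cdot(y-y')-(\zeta-\zeta')\cdot(z-z')\ge|(z-z',k-k')|_*^2 .
\]
\end{lemma}

\begin{proof}
Put $j=\nabla_w\psi_t(y,z)$, $j'=\nabla_w\psi_t(y',z')$ and $y''=y'-(k'-k)/\beta$. Bound $\psi_t(y'',z')$ from below by convexity at $(y,z)$, and from above by smoothness at $(y',z')$. The result is
\[
\psi_t(y',z')-\psi_t(y,z)-k\cdot(y'-y)-j\cdot(z'-z)\ge\frac{|k-k'|^2}{2\beta}.
\]
Adding the same inequality with the two points exchanged gives
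\[
(k-k')\cdot(y-y')+(j-j')\cdot(z-z')\ge\beta^{-1}|k-k'|^2.
\]
The variational inequalities for $z$ and $z'$, with the strong convexity of $R_t$, give
\[
-(j-j')\cdot(z-z')-(\zeta-\zeta')\cdot(z-z')\ge a|z-z'|^2,
\]
which is also true at $t=\infty$, where $z=z'=0$. Add the last two displays.
\end{proof}

The integral operators enter through
\[
S(w,q)=\bigl(-a^{-1}V^*q,\ \beta Vw\bigr).
\]
We have $\langle(w,q),S(w',q')\rangle_*=\langle V^*q,w'\rangle-\langle Vw,q'\rangle$, so $S$ is skew-adjoint. Also $\|S\omega\|_*^2\le(\beta\Lambda^2/a)\|\omega\|_*^2\le\kappa\|\omega\|_*^2$. Integrating Lemma~\ref{lem:coco} in time and using Lemma~\ref{lem:fixed}, we obtain
\begin{equation}\label{eq:coco}
\bigl\langle\omega-\omega^+,\ S(F[\omega]-\omega)\bigr\rangle_*
=\bigl\langle\omega-\omega^+,\ S(F[\omega]-\omega^+)\bigr\rangle_*
\le-\|F[\omega]-\omega^+\|_*^2 .
\end{equation}

\section{Energy Dissipation}\label{sec:energy}

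By \eqref{eq:coco}, moving along $S(F[\omega]-\omega)$ dissipates the energy $\|\omega-\omega^+\|_*^2$. The dissipation measures the error of $F[\omega]$, which is why each epoch ends by applying the local map.

\begin{theorem}[Accuracy of the prediction]\label{thm:energy}
The control $\hat v$ computed in Step 1 satisfies
\[
\E\|\hat v-v^+\|^2\le\frac1{18\kappa^4}\|v^n-v^+\|^2 .
\]
\end{theorem}

\begin{proof}
Put $\mathcal E=a\|v^n-v^+\|^2$ and $\eta=4\kappa\rho^2=1/(22500\kappa^5)$. For a given pair $\omega$, write
\[
\delta\omega=\omega-\omega^+,\qquad \delta F=F[\omega]-\omega^+,\qquad \Xi=\widetilde F[\omega]-F[\omega].
\]
By \eqref{eq:tolerance}, $|\Xi_t|_*^2\le(a+\beta)\rho^2|Z_t-v^n_t|^2$. Since $a+\beta\le2\kappa a$ and $|Z_t-v_t^n|^2\le2|Z_t-v_t^+|^2+2|v_t^+-v_t^n|^2$,
\begin{equation}\label{eq:Xi}
\|\Xi\|_*^2\le\eta\bigl(\|\delta F\|_*^2+\mathcal E\bigr).
\end{equation}

\smallskip
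\noindent\textit{Step 1: One sampled step.}
Consider the residual $(r,r')=\widetilde F[\omega]-\omega=\delta F+\Xi-\delta\omega$ as a function of time, and write the increment in \eqref{eq:sampled} as $\alpha X_s$. Averaging over $s$ gives $\E X_s=S(r,r')$. Moreover $\|X_s\|_*^2\le\bar T\Lambda^2(a^{-1}|r_s'|^2+\beta|r_s|^2)$, so
\[
\E\|X_s\|_*^2\le\frac{\beta\Lambda^2}{a}\|(r,r')\|_*^2\le3\kappa\bigl(\|\delta\omega\|_*^2+\|\delta F\|_*^2+\|\Xi\|_*^2\bigr).
\]
By \eqref{eq:coco} and the bound on $S$,
\[
2\alpha\langle\delta\omega,\E X_s\rangle_*\le-2\alpha\|\delta F\|_*^2+2\alpha\sqrt\kappa\,\|\delta\omega\|_*\|\Xi\|_*
\le-2\alpha\|\delta F\|_*^2+\alpha^2\kappa\|\delta\omega\|_*^2+\|\Xi\|_*^2 .
\]
Now $4\alpha^2\kappa=1/N$, $3\alpha^2\kappa=3\alpha/32\le1$ and $2\eta\le13\alpha/32$. Expanding the square and using \eqref{eq:Xi}, we get
\begin{equation}\label{eq:dissipation}
\E\|\delta\omega+\alpha X_s\|_*^2\le\Bigl(1+\frac1N\Bigr)\|\delta\omega\|_*^2-\frac{3\alpha}2\|\delta F\|_*^2+2\eta\mathcal E .
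\end{equation}

\smallskip
\noindent\textit{Step 2: One epoch.}
Let $\omega_0,\dots,\omega_N$ be the pairs obtained by running $N$ sampled steps from the start of the epoch. The epoch returns $\widetilde F[\omega_k]$, with $k$ independent of these pairs. Put $P_j=\E\|\omega_j-\omega^+\|_*^2$ and $Q_j=\E\|F[\omega_j]-\omega^+\|_*^2$. Take expectations in \eqref{eq:dissipation} at step $j$, multiply by $(1+1/N)^{-j-1}\in[1/e,1]$, and sum over $j<N$. Since $\alpha N=8$, this yields
\[
\frac1N\sum_{j<N}Q_j\le\frac e{12}\bigl(P_0+2N\eta\mathcal E\bigr).
\]
By \eqref{eq:Xi} and the inequality $(1+\eta)e/6\le1/2$,
\begin{equation}\label{eq:epoch}
\E\|\widetilde F[\omega_k]-\omega^+\|_*^2\le\frac{2(1+\eta)}N\sum_{j<N}Q_j+2\eta\mathcal E\le\frac{P_0}2+(N+2)\eta\mathcal E .
\end{equation}

\smallskip
\noindent\textit{Step 3: All epochs.}
Because $\nabla\psi_t$ is $\beta$-Lipschitz, the initial pair satisfies
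\[
\|\omega-\omega^+\|_*^2\le\bigl(a+\beta(1+\Lambda^2)\bigr)\|v^n-v^+\|^2\le2\kappa\mathcal E .
\]
Apply \eqref{eq:epoch} $\ell$ times and keep only the first component:
\[
a\,\E\|\hat v-v^+\|^2\le\bigl(2\kappa\,2^{-\ell}+2(N+2)\eta\bigr)\mathcal E
\le\Bigl(\frac1{36\kappa^4}+\frac{516}{22500\kappa^4}\Bigr)\mathcal E\le\frac{\mathcal E}{18\kappa^4}.\qedhere
\]
\end{proof}

\section{Convergence Rates}\label{sec:rates}

The prediction is accurate enough for the two explicit mirror steps to obey, on average, the basic inequality of an exact proximal step.

\begin{lemma}[One-step inequality]\label{lem:step}
Let $\E_n$ denote expectation given the first $n$ iterations. For every $v\in\mathcal U$,
\[
\E_n\bigl[J^\tau(u^{n+1})-J^\tau(v)+\theta(\tau+\gamma)\DD(v\mid v^{n+1})\bigr]
\le(1-\theta)\bigl(J^\tau(u^n)-J^\tau(v)\bigr)+\theta\gamma\,\DD(v\mid v^n).
\]
\end{lemma}

\begin{proof}
Let $\Psi(w)=\langle G(u^{n+1}),w\rangle+\int R_t(w_t)\dd\nu$. Its minimizer is $v^{n+1}$. Since $R_t-(\tau+\gamma)h$ is affine, the variational inequality gives the usual three-point bound
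\begin{equation}\label{eq:three}
\Psi(v)\ge\Psi(v^{n+1})+(\tau+\gamma)\DD(v\mid v^{n+1}).
\end{equation}
Apply the convexity inequality of Lemma~\ref{lem:variation} at $u^{n+1}$ to the points $u^n$ and $v$, with weights $1-\theta$ and $\theta$:
\[
J^0(u^{n+1})\le(1-\theta)J^0(u^n)+\theta J^0(v)+\theta\langle G(u^{n+1}),\tilde v-v\rangle .
\]
Add the integral of $\tau h(u^{n+1})\le(1-\theta)\tau h(u^n)+\theta\tau h(\tilde v)$ to obtain
\[
J^\tau(u^{n+1})\le(1-\theta)J^\tau(u^n)+\theta J^\tau(v)
+\theta\bigl[\Psi(\tilde v)-\Psi(v)-\gamma\DD(\tilde v\mid v^n)+\gamma\DD(v\mid v^n)\bigr].
\]
In view of \eqref{eq:three}, it remains to prove that
\[
\Gamma:=\Psi(\tilde v)-\Psi(v^{n+1})-\gamma\DD(\tilde v\mid v^n)\quad\text{satisfies}\quad\E_n\Gamma\le0 .
\]

Put $\delta=\|\hat v-v^+\|$ and $Y=G(u[\hat v])-G(u[\tilde v])$. Lemma~\ref{lem:fixed} gives $\|\tilde v-v^+\|\le\kappa\delta$. Hence $\|\hat v-\tilde v\|\le2\kappa\delta$, and $\|Y\|\le2a\kappa^2\delta$ by Lemma~\ref{lem:variation} and \eqref{eq:param}. As $\tilde v$ minimizes the $a$-strongly convex functional $\Psi+\langle Y,\cdot\rangle$,
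\[
\Psi(\tilde v)-\Psi(v^{n+1})\le\langle Y,v^{n+1}-\tilde v\rangle-\frac a2\|v^{n+1}-\tilde v\|^2\le\frac{\|Y\|^2}{2a}\le2a\kappa^4\delta^2 .
\]
On the other hand, \eqref{eq:param} gives
\[
\gamma\DD(\tilde v\mid v^n)\ge\frac a4\|\tilde v-v^n\|^2\ge\frac a8\|v^n-v^+\|^2-\frac a4\kappa^2\delta^2 .
\]
Thus $\Gamma\le\frac a8\bigl(18\kappa^4\delta^2-\|v^n-v^+\|^2\bigr)$, and Theorem~\ref{thm:energy} gives $\E_n\Gamma\le0$.
\end{proof}

\begin{theorem}[Convergence rates]\label{thm:rates}
Let Assumption~\ref{asp} hold, in continuous time or on the grid. Run Algorithm~\ref{alg} with any $\lambda>0$ such that $\lambda\ge4\tau$. Then the following hold for all $v\in\mathcal U$ and $n\ge1$.
\begin{itemize}
\item[(i)] If $\tau=0$, then
\[
\E J^0(u^n)-J^0(v)\le\frac{4\lambda}{n(n+1)}\,\DD(v\mid u^0).
\]
\item[(ii)] If $\tau>0$, then
\[
\E J^\tau(u^n)-J^\tau(v)+\tau\,\E\,\DD(v\mid v^n)\le\lambda\Bigl(1-\sqrt{\frac\tau\lambda}\Bigr)^{n-1}\DD(v\mid u^0).
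\]
\end{itemize}
Each iteration uses $O(\log2\kappa)$ sweeps and $O(\kappa\log2\kappa)$ sampled steps, where $\kappa=\lceil L/\lambda\rceil$ and the implied constants are absolute.
\end{theorem}

For $\tau>0$, the choice $\lambda=4\tau$ halves the bound at every iteration, however small $\tau$ is. For $\tau=0$ and $\DD(v\mid u^0)\le D$, a single iteration with $\lambda=\varepsilon/(2D)$ reaches expected accuracy $\varepsilon$ in $O(\log(2+LD/\varepsilon))$ sweeps. In both cases the number of single-time evaluations between sweeps is, up to a logarithm, the number of full sweeps required by \eqref{eq:FL}.

\begin{proof}
Put $e_n=\E J^\tau(u^n)-J^\tau(v)$ and $D_n=\E\,\DD(v\mid v^n)$. These are finite by Lemma~\ref{lem:adm}, and Lemma~\ref{lem:step} gives
\begin{equation}\label{eq:recursion}
e_{n+1}+\theta_n(\tau+\gamma_n)D_{n+1}\le(1-\theta_n)e_n+\theta_n\gamma_nD_n .
\end{equation}

\smallskip
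\noindent\textit{Case 1: $\tau=0$.}
Multiplying \eqref{eq:recursion} by $(n+1)(n+2)/4$ and inserting \eqref{eq:schedule}, we find
\[
\frac{(n+1)(n+2)}4e_{n+1}+\lambda D_{n+1}\le\frac{n(n+1)}4e_n+\lambda D_n .
\]
Hence $\frac{n(n+1)}4e_n\le\lambda D_0$, which is (i).

\smallskip
\noindent\textit{Case 2: $\tau>0$.}
For $n=0$, \eqref{eq:recursion} gives $e_1+\tau D_1\le\lambda D_0$. For $n\ge1$ we have $\theta_n(\tau+\gamma_n)=\tau$ and $\theta_n\gamma_n=(1-\theta_n)\tau$, so
\[
e_{n+1}+\tau D_{n+1}\le\bigl(1-\sqrt{\tau/\lambda}\bigr)(e_n+\tau D_n).
\]
This proves (ii). The operations were counted at the end of Section~\ref{sec:algorithm}.
\end{proof}

On the grid, sweeps and sampled steps can be charged in the same unit.

\begin{corollary}[Rates on a grid]\label{cor:grid}
Take $\lambda=\max\{4\tau,L/K\}$ and suppose that $\DD(v\mid u^0)\le D$. Then
\[
\E J_K^\tau(u^n)-J_K^\tau(v)\le
\begin{cases}
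\dfrac{4LD}{Kn^2}, & \tau=0,\\[8pt]
\lambda D\bigl(1-\min\{\tfrac12,\sqrt{K\tau/L}\}\bigr)^{n-1}, & \tau>0 .
\end{cases}
\]
After a setup of $O(Kd^2(d+m))$ operations, each iteration costs $O(K\log2K)$ local evaluations and $O\bigl(Kd(d+m+\log2K)\log2K\bigr)$ further operations.
\end{corollary}

\begin{proof}
Here $\kappa\le K$, and applying $V$ or $V^*$ costs $O(Kdm)$. The values needed in the last sweep of an epoch are given at each node by the formulas in the proof of Lemma~\ref{lem:cost}. Now apply that lemma and Theorem~\ref{thm:rates}.
\end{proof}

Solving these bounds for $n$ gives the third row of the table in the introduction.

\begin{corollary}[Total cost for the continuous problem]\label{cor:total}
Suppose also that $U$ is compact, that $A,B,c$ are Lipschitz in $t$, and that $f$ is Lipschitz in $t$ uniformly on bounded sets of $(x,u)$. For $0<\varepsilon\le1/2$, a piecewise constant control $u$ with $\E J^\tau(u)\le\inf_{\mathcal U}J^\tau+\varepsilon$ can be computed with $O(\varepsilon^{-1}\log(1/\varepsilon))$ local evaluations if $\tau=0$, and with $O(\varepsilon^{-1}\log^2(1/\varepsilon))$ local evaluations uniformly in $\tau\in[0,1]$.
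\end{corollary}

\begin{proof}
Let $u\in\mathcal U$ have state $x$, and let $\bar u_i$ be its average over $[t_i,t_{i+1}]$. The states are bounded and Lipschitz in time, uniformly in $u$. Since $b$ is affine in the control,
\[
x_{t_{i+1}}=x_{t_i}+\Delta\,b_{t_i}(x_{t_i},\bar u_i)+O(\Delta^2).
\]
By the discrete Gr\"onwall inequality, the grid state $(x_i')$ of $\bar u$ is within $O(\Delta)$ of $(x_{t_i})$. Therefore
\[
J^\tau(u)=\sum_{i<K}\int_{t_i}^{t_{i+1}}\bigl(f_{t_i}(x'_i,u_t)+\tau h(u_t)\bigr)\dd t+g(x'_K)+O(\Delta).
\]
Jensen's inequality gives $J^\tau(u)\ge J_K^\tau(\bar u)-O(\Delta)$. If $u$ is constant on each cell, then $J^\tau(u)=J_K^\tau(\bar u)+O(\Delta)$. So it is enough to solve the grid problem to accuracy $O(1/K)$, with $K$ a large multiple of $1/\varepsilon$.

Apply Corollary~\ref{cor:grid} with $D=T\max_{U\times U}D_h$. If $4\tau\le L/K$, one iteration suffices. Otherwise the bound is $4\tau D\,2^{1-n}$, and $O(\log K)$ iterations suffice.
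\end{proof}

\section{Worst-Case Examples}\label{sec:examples}

We now show that these counts cannot be substantially reduced under Assumption~\ref{asp}. An algorithm is given all the data except $f$, and may do any amount of arithmetic. A \emph{query} at $(t,x)$ returns the functions $f_t(x,\cdot)$ and $\nabla_xf_t(x,\cdot)$, which is enough for a local evaluation. On the grid, $t$ must be a node.

The first two examples share the following setting. Let $K$ be a multiple of $4$, $P=K/2$, $T=2$, $m=d$ and $\tau=0$. Let $U$ be the unit ball, $h=\frac12|\cdot|^2$, and let $x_0$, $A$, $c$ and $g$ vanish. At the first $P$ nodes take $B=I$ and $f=0$. At the last $P$ nodes take $B=0$, with running costs $E_1(x),\dots,E_P(x)$ that are convex and have $1$-Lipschitz gradients. Piecewise linear interpolation in $t$ gives data satisfying Assumption~\ref{asp} with $M=\sigma_h=1$, and $\DD(v\mid0)\le1$ for every $v$. At the last $P$ nodes the state has a common value $x$, which can be any point of the unit ball, and
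\[
J_K^0=\frac1P\sum_{i=1}^PE_i(x).
\]

\subsection{An example for deterministic methods}

\begin{proposition}\label{prop:det}
Let $n\ge1$ and let $d$ be large enough. Every deterministic algorithm making at most $nK$ queries has error at least $1/(256n^2)$ on some problem of this form.
\end{proposition}

\begin{proof}
We follow \cite[Section 4]{WS}. Divide the queries into $k=4n$ rounds of at most $P/2$ queries, and let $I_j$ be the set of indices queried in round $j$. At the end of that round, choose a unit vector $e_j$ orthogonal to $e_1,\dots,e_{j-1}$, to all query points so far and, if $j=k$, to the state $\hat x$ of the output. Put $l_0(x)=k^{-1/2}$, $l_j(x)=e_j\cdot x$, and
\[
E_i(x)=\frac18\sum_{1\le j\le k,\ i\notin I_j}\bigl(l_{j-1}(x)-l_j(x)\bigr)^2 .
\]
The Hessians lie between $0$ and $I$. Answer each query in round $j$ using only the terms of index less than $j$. These answers are correct, since term $j$ is absent from the queried function and the later terms vanish at the query point, together with their gradients.

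The cost is zero at $k^{-1/2}\sum_je_j$. Each term appears in at least half of the $E_i$, and $l_k(\hat x)=0$. By the Cauchy--Schwarz inequality, the cost at $\hat x$ is at least $\frac1{16k}(l_0-l_k(\hat x))^2=1/(16k^2)$.
\end{proof}

\subsection{An example for randomized methods}

\begin{proposition}\label{prop:rand}
Let $n\ge1$ and let $d$ be large enough. Every randomized algorithm making at most $nK$ queries has expected error at least $1/(1536Kn^2)$ on some problem of this form.
\end{proposition}

\begin{proof}
We combine the orthogonal components of \cite{WS} with the local smoothing of \cite{GN}. Put $k=4n$, $\varsigma=(Pk)^{-1/2}$, $\delta=\varsigma/(3k)$ and $\eta=\delta/8$. For $i\le P$ and $j\le k$, let $e_{ij}$ be supported on its own block of $d_0$ coordinates, with independent uniform entries $\pm d_0^{-1/2}$. These vectors are orthonormal. Define
\[
\phi_i(x)=\max\Bigl\{-\varsigma,\ 2|x|-3,\ \max_{j\le k}(e_{ij}\cdot x-j\delta)\Bigr\},\qquad
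E_i(x)=\min_z\Bigl\{\eta\phi_i(z)+\frac12|z-x|^2\Bigr\}.
\]
As a Moreau envelope, $E_i$ is convex with a $1$-Lipschitz gradient. Since $\phi_i$ is $2$-Lipschitz, the minimizing $z$ lies within $2\eta=\delta/4$ of $x$. So $E_i(x)$ and $\nabla E_i(x)=x-z$ depend only on $\phi_i$ on that ball. We have $E_i\ge-\eta\varsigma$, with equality for all $i$ at the unit vector $-\varsigma\sum_{i,j}e_{ij}$.

Consider a simulated run in which the $r$th query to $E_i$ is answered with the inner maximum restricted to $j\le r$. Given the past, the vectors not yet used in an answer keep their original law. For such a vector $e_{ij}$ and a point $x$ determined by the past with $|x|\le4$, Chebyshev's inequality bounds the probability of $|e_{ij}\cdot x|>\delta/4$ by $256/(d_0\delta^2)$. Hence, for large $d_0$, the following both hold with probability at least $1/2$:
\begin{enumerate}
\item whenever the $r$th query to some $E_i$ is at a point with $|x|\le4$, we have $|e_{ij}\cdot x|\le\delta/4$ for all $j\ge r$;
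\item whenever $E_i$ receives fewer than $k$ queries, the output state satisfies $|e_{ik}\cdot\hat x|\le\delta/4$.
\end{enumerate}

On this event the simulated answers are the true ones. Indeed, let $|z-x|\le\delta/4$ and $j>r$. If $|x|\le4$, then $e_{ij}\cdot z-j\delta\le-\delta/2-r\delta\le e_{ir}\cdot z-r\delta$. If $|x|>4$, then $e_{ij}\cdot z\le|z|\le2|z|-3$. So the simulated and true runs coincide.

There are at most $nK=Pk/2$ queries, so at least $P/2$ functions receive fewer than $k$. For each of them, (2) gives $E_i(\hat x)\ge-\eta(k+\frac12)\delta\ge-\eta\varsigma/2$. The error on the event is thus at least $\eta\varsigma/4$. Averaged over the random problem, the expected error is at least $\eta\varsigma/8=1/(192Pk^2)=1/(1536Kn^2)$.
\end{proof}

Proposition~\ref{prop:rand} matches the rate $1/(Kn^2)$ of Corollary~\ref{cor:grid}. The remaining gap is the factor $\log K$ in the cost of an iteration, which we do not know how to remove. In both examples $0\le J_K^\tau-J_K^0\le\tau$. Hence, for $\tau$ below a small multiple of $1/K$, minimizing $J_K^\tau$ to accuracy $\tau$ takes $\Omega(K/\sqrt\tau)$ deterministic or $\Omega(\sqrt{K/\tau})$ randomized queries.

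\subsection{A scalar example in continuous time}

Take $T=1$, $U=[-1,1]$, $b=0$, $g=0$ and $\tau=0$. On the cell $[t_i,t_{i+1}]$ of a grid with $K$ steps, let
\[
f_t(x,u)=s_i\min\{t-t_i,\ t_{i+1}-t\}\,u,
\]
with independent uniform signs $s_i$. This cost is $1$-Lipschitz in $t$, and a query reveals at most one sign. On a cell that was not queried, the output has conditional expected cost $0$, while the optimal cost is $-1/(4K^2)$. With at most $K/2$ queries, the expected error is therefore at least $1/(8K)$. So the power $\varepsilon^{-1}$ in Corollary~\ref{cor:total} is optimal already in dimension one. The same argument with $f_{t_i}=s_iu$ shows that the grid problem needs $\Omega(K)$ queries for any accuracy below $1/2$.

\appendix

\section{Proof of the Local Evaluation Bound}\label{sec:app}

\begin{proof}[Proof of Lemma~\ref{lem:explicit}]
We apply the ellipsoid method to a contraction, as in \cite{STW}. Fix $t,y,\zeta$ and write $Z=Z_t(y,\zeta)$. For $z\in U$ let
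\[
\mathcal T(z)=\argmin_{w\in U}\Bigl\{\bigl(\nabla_w\psi_t(y,z)+\zeta\bigr)\cdot w+R_t(w)+\frac{a\kappa^2}2|w-z|^2\Bigr\},
\]
and extend $\mathcal T$ to $\R^m$ by first projecting onto $U$. The variational inequality for $Z$ shows that $\mathcal T(Z)=Z$.

The map $\nabla_w\psi_t(y,\cdot)$ is monotone and $\kappa a$-Lipschitz, so $z\mapsto\nabla_w\psi_t(y,z)-a\kappa^2z$ is $a\kappa\sqrt{1+\kappa^2}$-Lipschitz. The objective is $a(1+\kappa^2)$-strongly convex. As in \eqref{eq:stability}, $\mathcal T$ is therefore Lipschitz with constant $\kappa/\sqrt{1+\kappa^2}\le1-\chi$, where $\chi=1/(4\kappa^2)$. The residual $r(z)=z-\mathcal T(z)$ thus satisfies
\[
\chi|z-Z|\le|r(z)|\le2|z-Z|,\qquad r(z)\cdot(z-Z)\ge\chi|z-Z|^2 .
\]
In particular, the half-space $\{w:r(z)\cdot(w-z)\le0\}$ contains the ball of radius $\chi|z-Z|/2$ about $Z$.

Let $\delta=|v_t^n-Z|$. Start from the ball with center $v_t^n$ and radius $2|r(v_t^n)|/\chi\in[2\delta,4\delta/\chi]$. At each center, stop if the residual vanishes, and otherwise cut with the half-space above. A central cut costs $O(m^2)$ operations and yields an ellipsoid that contains the retained half and whose volume is at most $e^{-1/(2m+2)}$ times the previous volume \cite[Chapter 3]{GLS}. For $m=1$ this is bisection.

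As long as every center is farther than $\chi\rho\delta/2$ from $Z$, the ellipsoids contain the ball of radius $\chi^2\rho\delta/4$ about $Z$. By comparison of volumes, this can last for at most $(2m+2)m\log\bigl(16/(\chi^3\rho)\bigr)=O(m^2\log2\kappa)$ steps. After one more step, some center has had residual at most $\chi\rho\delta$. The center with the smallest residual is then within $\rho\delta$ of $Z$, and so is its projection onto $U$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{AZ} Z. Allen-Zhu. Katyusha: The first direct acceleration of stochastic gradient methods. \emph{Journal of Machine Learning Research}, 18, 2018.

\bibitem{BB} P. Balamurugan and F. Bach. Stochastic variance reduction methods for saddle-point problems. In \emph{Advances in Neural Information Processing Systems}, 2016.

\bibitem{CJST} Y. Carmon, Y. Jin, A. Sidford, and K. Tian. Coordinate methods for matrix games. In \emph{IEEE Symposium on Foundations of Computer Science}, 2020.

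\bibitem{CL} F. L. Chernousko and A. A. Lyubushin. Method of successive approximations for solution of optimal control problems. \emph{Optimal Control Applications and Methods}, 3(2):101--114, 1982.

\bibitem{DN} N. Doikov and Yu. Nesterov. Contracting proximal methods for smooth convex optimization. \emph{SIAM Journal on Optimization}, 30(4), 2020.

\bibitem{DJLPY} S. Dong, H. Jiang, Y. T. Lee, S. Padmanabhan, and G. Ye. Decomposable non-smooth convex optimization with nearly-linear gradient oracle complexity. arXiv:2208.03811, 2022.

\bibitem{DLY} S. Dong, Y. T. Lee, and G. Ye. A nearly-linear time algorithm for linear programs with small treewidth: A multiscale representation of robust central path. arXiv:2011.05365, 2020.

\bibitem{FL} Y. Feng and J. Lu. Mirror descent for deterministic optimal control. arXiv:2605.02653, 2026.

\bibitem{FPJK} L. Ferranti, Y. Pu, C. N. Jones, and T. Keviczky. Asynchronous splitting design for model predictive control. arXiv:1609.05801, 2016.

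\bibitem{FH} N. Frikha and A. Haouas. A stochastic mirror descent algorithm for mean-field control problems. arXiv:2610.32303, 2026.

\bibitem{GLS} M. Gr\"otschel, L. Lov\'asz, and A. Schrijver. \emph{Geometric Algorithms and Combinatorial Optimization}. Springer, 1988.

\bibitem{GN} C. Guzm\'an and A. Nemirovski. On lower complexity bounds for large-scale smooth convex optimization. \emph{Journal of Complexity}, 31(1):1--14, 2015.

\bibitem{JZ} R. Johnson and T. Zhang. Accelerating stochastic gradient descent using predictive variance reduction. In \emph{Advances in Neural Information Processing Systems}, 2013.

\bibitem{KSSZ} B. Kerimkulov, D. \v{S}i\v{s}ka, {\L}. Szpruch, and Y. Zhang. Mirror descent for stochastic control problems with measure-valued controls. \emph{Stochastic Processes and their Applications}, article 104765, 2025.

\bibitem{LMH} H. Lin, J. Mairal, and Z. Harchaoui. A universal catalyst for first-order optimization. In \emph{Advances in Neural Information Processing Systems}, 2015.

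\bibitem{MS} R. D. C. Monteiro and B. F. Svaiter. An accelerated hybrid proximal extragradient method for convex optimization and its implications to second-order methods. \emph{SIAM Journal on Optimization}, 23(2):1092--1125, 2013.

\bibitem{Nes} Yu. Nesterov. A method of solving a convex programming problem with convergence rate $O(1/k^2)$. \emph{Soviet Mathematics Doklady}, 27:372--376, 1983.

\bibitem{RSZ} C. Reisinger, W. Stockinger, and Y. Zhang. Linear convergence of a policy gradient method for some finite horizon continuous time control problems. \emph{SIAM Journal on Control and Optimization}, 61(6):3526--3558, 2023.

\bibitem{RJM} S. Richter, C. N. Jones, and M. Morari. Computational complexity certification for real-time MPC with input constraints based on the fast gradient method. \emph{IEEE Transactions on Automatic Control}, 57(6), 2012.

\bibitem{SS} S. Shalev-Shwartz. SDCA without duality, regularization, and individual convexity. In \emph{International Conference on Machine Learning}, 2016.

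\bibitem{STW} K. Sikorski, C. W. Tsay, and H. Wo\'zniakowski. An ellipsoid algorithm for the computation of fixed points. \emph{Journal of Complexity}, 9(1), 1993.

\bibitem{SV} T. Strohmer and R. Vershynin. A randomized Kaczmarz algorithm with exponential convergence. \emph{Journal of Fourier Analysis and Applications}, 15:262--278, 2009.

\bibitem{Tseng} P. Tseng. On accelerated proximal gradient methods for convex-concave optimization. Manuscript, 2008.

\bibitem{WS} B. Woodworth and N. Srebro. Tight complexity bounds for optimizing composite objectives. In \emph{Advances in Neural Information Processing Systems}, 2016. arXiv:1605.08003.

\bibitem{XL} Y. Xiao and H. Liu. On the convergence of doubly stochastic primal-dual hybrid gradient method. arXiv:2605.17883, 2026.

\end{thebibliography}

\end{document}
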